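\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\cP{\mathcal{P}}
\newcommand\cF{\mathcal{F}}
\newcommand\cL{\mathcal{L}}
\newcommand\cD{\mathcal{D}}
\newcommand\fn{\mathfrak{n}}
\newcommand\one{\mathbf{1}}

\title{Depth cutoff for the transmission of a stimulus\\ in multi-layer neural models in a diffusive regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of populations of $N$ spiking neurons, with individual resets and with recurrent and feedback connections. A spike gives all the neurons of a target population the same amount of potential, proportional to $U/\sqrt N+\mu/N$, where $U$ is a centered random variable drawn at each spike. A stimulus sets the firing rate of an input population, and all the spikes emitted at distance at least $L$ from it are recorded during a fixed time window. We prove that, in relative entropy and up to an explicit remainder, this recording is worth at most a constant times $N^{2^{-L}}-1$ input neurons, uniformly in $N$, $L$ and the architecture. We assume Lipschitz rates bounded above and below, bounded total connection strengths, layers of at most exponential size, and a tail condition on $U$ that holds for log-concave densities. For sigmoid rates, $1/2$-H\"older stimuli and boundedly many populations per layer, an explicit decoder attains this order under a rank condition on the forward weights. In that case each layer halves the number of transmitted bits, and two fixed stimuli pass from perfectly distinguishable to indistinguishable at depth $\log_2\log N+O(1)$.
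\end{abstract}

\section{Introduction}

\subsection{Model}

A system of $N$ spiking neurons is in a diffusive regime when its synaptic weights are centered and of order $N^{-1/2}$. The spikes then add up to a common noise whose variance is the firing rate of the population \cite{ELLhawkes,ELLchaos}. Erny \cite{Erny} used this mechanism to describe the action of one cortical area on a second one, and proved a diffusion approximation with speed $N^{-1/2}$. To stay in dimension two, he replaced the first layer by an averaged potential. He pointed to individual potentials, sublayers, and longer hierarchies with more complex interactions as features left out of his analysis.

We include these features and ask how far the effect of the first layer reaches. Let $\cP$ be a finite set of populations, each with $N\ge2$ neurons. It is divided into layers $\cP_0=\{0\},\cP_1,\cP_2,\dots$, and $|k|$ denotes the layer of the population $k$. The number $w_{lk}\in\R$ is the strength of the connection from $k$ to $l$. Population $0$ receives no input, and no connection skips a layer in the forward direction:
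\[
w_{0k}=0,\qquad w_{lk}=0\ \text{ if } |l|>|k|+1 .
\]
Recurrent, lateral and feedback connections are allowed. Any directed graph that is reachable from its input has this form, with $|k|$ the graph distance from $0$ to $k$.

Time runs over $[0,1]$. The neurons of population $0$ fire at rate $\lambda^{0,i}_t=\theta(t)$, where the function $\theta$ is the \emph{stimulus}. Neuron $i$ of a population $l\ne0$ has a potential $X^{l,i}_t$ and fires at rate $\lambda^{l,i}_t=f_l(X^{l,i}_t)$. Let $\pi^{k,i}$ be independent Poisson measures on $[0,1]\times\R_+\times\R$ with intensity $ds\,dz\,d\nu(u)$, where $\nu$ is a centered probability measure, and let $\mu\in\R$. The dynamics are
\begin{equation}\label{model}
\begin{aligned}
P^{k,i}_t&=\int_{[0,t]\times\R_+\times\R}\one_{\{z\le\lambda^{k,i}_{s-}\}}\,d\pi^{k,i}(s,z,u),\qquad P^k_t=\sum_{i=1}^NP^{k,i}_t,\\
M^k_t&=\frac1{\sqrt N}\sum_{i=1}^N\int_{[0,t]\times\R_+\times\R}u\,\one_{\{z\le\lambda^{k,i}_{s-}\}}\,d\pi^{k,i}(s,z,u),\\
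J^k_t&=M^k_t+\frac\mu NP^k_t,\qquad S^l_t=\sum_{k\in\cP}w_{lk}J^k_t,\\
X^{l,i}_t&=-\alpha_l\int_0^tX^{l,i}_s\,ds+S^l_t-\int_{[0,t]}\big(X^{l,i}_{s-}+S^l_s-S^l_{s-}\big)\,dP^{l,i}_s .
\end{aligned}
\end{equation}
Thus every spike of population $k$ carries a mark $u$ of law $\nu$ and gives the amount $w_{lk}(u/\sqrt N+\mu/N)$ to each neuron of population $l$. The neuron that fires is reset to $0$, and potentials leak at rate $\alpha_l$. The rates will be bounded, so \eqref{model} is solved spike after spike. The connections of \cite{Erny} are $w_{11}=w_{21}=1$ with $\mu=0$, to which we add an input $w_{10}\neq 0$.

The \emph{recording at depth} $L\ge1$ is the list of all spikes of all populations $k$ with $|k|\ge L$, with their times, neurons and marks. Its law is denoted by $Q^L_\theta$. Under the assumptions of Section~\ref{results}, what the recording says about $\theta$ is governed by the number
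\begin{equation}\label{neff}
\fn=N^{2^{-L}}-1 .
\end{equation}

\subsection{Biological motivation}

Whether a firing rate can travel through successive balanced layers is an old question in theoretical neuroscience. Shadlen and Newsome \cite{SN} argued that it can. Litvak, Sompolinsky, Segev and Abeles \cite{Litvak} found that in long feedforward networks of integrate-and-fire neurons the activity of deep layers hardly depends on the input rate, because shared inputs partially synchronize each layer. More recent work on shared variability and information transmission includes \cite{HPD}.

In \eqref{model} the input is entirely shared within a population, and the question has a precise answer. The answer accounts for every possible decoder, including those using exact spike times. Under Assumptions~\ref{hyp}, the stimulus is recovered at any fixed depth as $N\to\infty$, so no loss is visible in the mean field limit. At finite $N$, however, each layer takes a square root of the effective number of neurons. Within these assumptions, neither feedback, nor a mean weight of order $1/N$, nor copying the signal into exponentially many populations prevents this loss.

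For $N=10^8$, the size of V1 quoted in \cite{Erny}, the first five values of $N^{2^{-L}}$ are about $10^4$, $100$, $10$, $3.2$ and $1.8$. This is only an illustration, since we do not evaluate our constants. Also, as in \cite{Erny}, the weights are drawn anew at each spike, which real synapses do not do.

\subsection{Mathematical techniques}

Previous quantitative results in the diffusive regime concern the distance to the mean field limit. Besides \cite{Erny,ELLhawkes}, let us mention the speed $N^{-1/10}$ for the system with individual resets \cite{ELLstrong}, and the speed $N^{-1/4}$ obtained in a general framework by Bally and L\"ocherbach \cite{BL}. A fixed number of populations is treated in \cite{ELLwhite}. Parameter estimation from an observed common potential is studied in \cite{BBE}. We know of no earlier theorem giving the order of the information that crosses several layers of such a network.

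The loss of one square root is familiar in the statistics of diffusions. A volatility is estimated at rate $n^{-1/4}$ from $n$ noisy observations \cite{GJ,Reiss}, and so is the volatility of a hidden volatility \cite{Hoffmann,Vetter}. These are the closest earlier results. They do not apply here, because the inputs are jump processes, the resets give each population an $N$-dimensional hidden state, and the populations interact in both directions. We also need constants that do not depend on the number of layers.

To bound the information, we couple two networks with different stimuli. Suppose that the two copies of a population have rates that differ by $h$, and that the difference $D$ of their outputs is driven by a noise of size $h$. A restoring drift $-\omega D$ keeps $D$ of order $h/\sqrt\omega$, at an entropy cost $\omega h^2$. With $\omega=h^{-2}$, a bounded cost makes the rates of the next layer differ by only $h^2$. Paying for a drift with Girsanov's theorem is the generalized coupling method of \cite{HMS,KS}. Two difficulties have to be handled.
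\begin{itemize}
\item The usual coupling by thinning gives a noise of size $\sqrt h$, and then nothing is gained. We use instead a quantile coupling of L\'evy measures, in the spirit of \cite{GHKK}, under which unmatched spikes carry small marks.
\item Feedback prevents us from working layer by layer. We use one Lyapunov function for the whole network, with weights satisfying $1+\omega_{j+1}=(1+\omega_j)^2$.
\end{itemize}

The decoder moves backwards through the layers. It reads the rates of one layer in the quadratic variations of the rates of the next one, using the pre-averaging idea of \cite{JLMPV}. These quadratic variations also involve the mean slope of $f_l$ over the hidden potentials, which we reconstruct with a filter. The main point is to find a property of the estimates that reproduces itself from one layer to the previous one.

\subsection{Notation}

\begin{itemize}
\item $H(\cdot\,|\,\cdot)$ is the relative entropy, $d_{TV}\in[0,1]$ the total variation distance, and $W_1$ the Wasserstein distance of order one. We write $\|\cdot\|$ for the norm of $L^2([0,1])$ and $\|\cdot\|_p$ for that of $L^p(\PP)$.
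\item $(\cF_t)$ is the filtration of the driving Poisson measures, and $\E_t=\E[\,\cdot\,|\cF_t]$.
\item The \emph{rate} of population $k$ and the \emph{gain} of population $l\ne0$ are
\[
r^k_t=\frac1N\sum_{i=1}^N\lambda^{k,i}_t,\qquad g^l_t=\frac1N\sum_{i=1}^Nf_l'(X^{l,i}_t).
\]
\item We set $Z^l_t=\int_{[0,t]}e^{\alpha_ls}dS^l_s$. We let $V^{l,i}_t$ be the value of $Z^l$ at the last spike of neuron $(l,i)$ in $[0,t]$, and $0$ if there is none. Then
\begin{equation}\label{XZV}
X^{l,i}_t=e^{-\alpha_lt}\big(Z^l_t-V^{l,i}_t\big).
\end{equation}
\item $C$ and $c$ are positive constants that may change at each occurrence. Unless stated otherwise, they depend only on $\nu$ and on the constant $\kappa$ below.
\end{itemize}

\subsection{Assumptions and main results}\label{results}

Fix $\kappa\ge2$. A \emph{stimulus} is a continuous function $\theta:[0,1]\to[1/\kappa,\kappa]$. It is \emph{regular} if $|\theta(t)-\theta(s)|\le\kappa|t-s|^{1/2}$ for all $s,t$.

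\begin{assumptions}\label{hyp}\
\begin{itemize}
\item[(i)] Each $f_l$ is $\kappa$-Lipschitz with values in $[1/\kappa,\kappa]$. Moreover $0\le\alpha_l\le\kappa$ and $|\mu|\le\kappa$.
\item[(ii)] Every row sum and every column sum of $(|w_{lk}|)$ is at most $\kappa$, and $\#\cP_j\le\kappa^j$ for all $j$.
\item[(iii)] $\nu$ is centered, has variance one and does not charge $0$. Its tails $G_+(u)=\nu((u,\infty))$ and $G_-(u)=\nu((-\infty,-u))$ satisfy $G_\pm(u+v)\le e^{-v/\kappa}G_\pm(u)$ for all $u,v\ge0$.
\item[(iv)] Each $f_l$ is $C^2$, with $|f_l''|\le\kappa$ and $f_l'(x)\ge\kappa^{-1}e^{-\kappa|x|}$.
\item[(v)] For $1\le j\le L$ we have $\#\cP_j\le\kappa$, and there are numbers $c_{kl}$ such that
\[
\sum_{l\in\cP_j}c_{kl}\,w_{lk'}^2=\one_{\{k=k'\}},\qquad\sum_{l\in\cP_j}|c_{kl}|\le\kappa\qquad(k,k'\in\cP_{j-1}).
\]
\end{itemize}
\end{assumptions}

\begin{remark}
For $\kappa$ large enough, a logistic function plus a positive constant satisfies (i) and (iv). Every standardized log-concave density satisfies (iii), because its hazard rates are non-decreasing and positive at $0$. This covers Gaussian, uniform and Laplace weights. Weights $\pm1$ do not satisfy (iii), and we do not prove Theorem~\ref{upper} for them. With one population per layer, (v) says that $w_{j,j-1}^2\ge1/\kappa$. A window $[0,T]$ reduces to $[0,1]$ by a change of time, with a larger $\kappa$.
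\end{remark}

If one observes $n$ input neurons directly, the relative entropy between two stimuli is of order $n\|\theta-\theta'\|^2$. The first theorem says that, up to a remainder, the recording at depth $L$ is worth no more than $C\fn$ such neurons.

\begin{theorem}\label{upper}
Under Assumptions~\ref{hyp}.(i)--(iii), for all $N\ge2$, $L\ge1$ and all stimuli $\theta,\theta'$,
\[
H\big(Q^L_\theta\,\big|\,Q^L_{\theta'}\big)\le C\big(N^{2^{-L}}-1\big)\|\theta-\theta'\|^2+C\kappa^LN^{-3/2}.
\]
\end{theorem}

The second theorem says that this order is attained.

\begin{theorem}\label{lower}
Under Assumptions~\ref{hyp}.(i)--(v), let $\varepsilon\in(0,1)$, $N\ge2$ and $L\ge1$. There is an estimator $\hat\theta$, computed from the parameters of the network and the counts $(P^k)_{|k|\ge L}$, with the following property. For every regular stimulus $\theta$, there is an event $\Omega_1$ of probability at least $1-\varepsilon$ such that, for all $\varphi\in L^2([0,1])$,
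\[
\E\Big[\one_{\Omega_1}\Big(\int_0^1\varphi(t)\big(\hat\theta(t)-\theta(t)\big)dt\Big)^2\Big]\le C_\varepsilon\,N^{-2^{-L}}\|\varphi\|^2 .
\]
The constant $C_\varepsilon$ depends only on $\kappa$, $\nu$ and $\varepsilon$.
\end{theorem}

In the next statement $N\to\infty$. The network, the depth and the stimuli may depend on $N$, while $\kappa$ and $\nu$ are fixed.

\begin{corollary}\label{cutoff}
Let $\fn$ be given by \eqref{neff}.
\begin{itemize}
\item[(a)] Assume (i)--(iii). If $\fn\|\theta-\theta'\|^2\to0$, then $d_{TV}(Q^L_\theta,Q^L_{\theta'})\to0$. This holds for all stimuli when $L-\log_2\log N\to+\infty$. If $\fn\|\theta-\theta'\|^2$ is bounded, then $\limsup d_{TV}(Q^L_\theta,Q^L_{\theta'})<1$.
\item[(b)] Assume (i)--(v), and let $\theta,\theta'$ be regular. Then $d_{TV}(Q^L_\theta,Q^L_{\theta'})\to1$ if and only if $\fn\|\theta-\theta'\|^2\to\infty$. For two fixed distinct stimuli, this means $L-\log_2\log N\to-\infty$.
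\item[(c)] Assume (i)--(v) and $L-\log_2\log N\to-\infty$. The supremum, over all laws of a random constant stimulus, of its mutual information with the recording is $(1+o(1))\,2^{-L-1}\log N$.
\end{itemize}
\end{corollary}

\section{Proof of Theorem~\ref{upper}}

We build the coupling in Section~\ref{coupling}, estimate the distance between the two networks in Section~\ref{drifts}, and apply Girsanov's theorem in Section~\ref{endupper}. A population $k$ is \emph{hidden} if $|k|<L$, and \emph{recorded} otherwise. For $0\le j\le L$ we set $\omega_j=N^{2^{j-L}}-1$. This sequence is positive and increasing, and
\begin{equation}\label{omega}
\omega_0=\fn,\qquad\omega_L=N-1,\qquad\omega_{j+1}=\omega_j^2+2\omega_j\quad\text{and}\quad\omega_j\le\sqrt N\quad(j<L).
\end{equation}

\subsection{Coupling of two networks}\label{coupling}

We construct two families of marked spike trains. Each determines its own processes $J,S,Z,V,X,\lambda,r$ as in \eqref{model}. Those of the second family carry a prime, and its input rates are $\lambda'^{0,i}_t=\theta'(t)$. Put
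\[
D^k=J^k-J'^k,\qquad\rho^k=r^k-r'^k,\qquad\delta^l=|Z^l-Z'^l|.
\]
Let $\Lambda\ge1$ be a constant to be chosen, let $R>0$, and let $\zeta=\inf\{t:\max_k|D^k_t|>R\}$. For hidden $k$, define the controls
\[
\beta^{k,\pm}_t=\frac{\Lambda\,\omega_{|k|}}{\sqrt N}\,\max(\pm D^k_t,0)\,\one_{\{t<\zeta\}},\qquad\beta^k=\beta^{k,+}+\beta^{k,-}.
\]
By \eqref{omega}, $\beta^k\le\Lambda\min(|D^k|,R)$. For a sign $e\in\{+,-\}$, let $p_e=G_e(0)$ and $\psi_e(z)=\inf\{u\ge0:G_e(u)\le z\}$ for $z>0$.

\emph{Recorded populations.} In the first network they are driven by the measures $\pi^{k,i}$ as in \eqref{model}. The second network copies their spikes, with the same neurons and marks. Hence $D^k=0$ for these populations.

\emph{Hidden populations.} For each hidden $k$ and each sign $e$, take an independent Poisson measure on $[0,1]\times(0,\infty)$ with intensity $N\,dt\,dz$. At an atom $(t,z)$ we do the following, all quantities being evaluated at $t-$.
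\begin{itemize}
\item Using a uniform variable attached to the atom, draw $(I,I')$ from a maximal coupling of the laws $(\lambda^{k,i}/(Nr^k))_i$ and $(\lambda'^{k,i}/(Nr'^k))_i$.
\item If $z<p_er^k$, neuron $I$ of the first network fires with mark $e\,\psi_e(z/r^k)$.
\item If $z<p_e(r'^k+\beta^{k,e})$, neuron $I'$ of the second network fires with mark $e\,\psi_e\big(z/(r'^k+\beta^{k,e})\big)$.
\end{itemize}
All rates are bounded, so the construction is well defined. By Lemma~\ref{transport}, in the first network neuron $(k,i)$ fires with mark in $du$ at intensity $\lambda^{k,i}_{t-}\nu(du)$. In the second network this intensity is $h_{t-}(k,i,u)\lambda'^{k,i}_{t-}\nu(du)$, where
\begin{equation}\label{density}
h(k,i,u)=1+\frac{\beta^{k,\operatorname{sign}u}}{r'^k}\quad(k\text{ hidden}),\qquad h(k,i,u)=\frac{\lambda^{k,i}}{\lambda'^{k,i}}\quad(k\text{ recorded}).
\end{equation}
If $|k|>L$, all inputs of $k$ come from recorded populations. Its potentials are then the same in both networks, and $h(k,\cdot,\cdot)=1$.

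\subsection{Control of the distance between the networks}\label{drifts}

The effect of the resets is measured by
\[
\Gamma^l=\frac1N\sum_i1\wedge|V^{l,i}-V'^{l,i}|\quad(1\le|l|<L),\qquad
\Gamma^l=\Big(\frac1N\sum_i1\wedge|V^{l,i}-V'^{l,i}|^2\Big)^{1/2}\quad(|l|=L).
\]
By \eqref{XZV} and (i),
\begin{equation}\label{rates}
|\lambda^{l,i}-\lambda'^{l,i}|\le\kappa\big(\delta^l+1\wedge|V^{l,i}-V'^{l,i}|\big),\qquad
|\rho^l|\le\frac1N\sum_i|\lambda^{l,i}-\lambda'^{l,i}|\le\kappa(\delta^l+\Gamma^l).
\end{equation}
The processes $D^k$ and $\Gamma^l$ are piecewise constant. For such a process $\Phi$, we write $\cD\Phi$ for its drift, so that $\Phi_t-\int_0^t\cD\Phi_s\,ds$ is a martingale. Integrability holds because the rates are bounded and $\nu$ has a second moment.

\begin{lemma}\label{driftlemma}
Before time $\zeta$, with a constant $C$ that does not depend on $\Lambda$ or $R$,
\begin{align}
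\cD(D^k)^2&\le-2\bar u\Lambda\omega_{|k|}(D^k)^2+C\big[(D^k)^2+(\rho^k)^2+(\beta^k)^2+N^{-2}\big]&&(|k|<L),\label{dD}\\
\cD(\Gamma^l)^2&\le C\big[(\delta^l)^2+(\Gamma^l)^2+(\beta^l)^2+N^{-2}\big]&&(1\le|l|<L),\label{dG}\\
\cD(\Gamma^l)^2&\le\kappa(\delta^l)^2&&(|l|=L),\label{dGL}
\end{align}
where $\bar u=\frac12\int|u|\,d\nu(u)>0$.
\end{lemma}

\begin{proof}
We drop the index of the population.

{\it Step 1.} Since $\nu$ is centered, the positive and negative parts of a mark both have mean $\bar u$. Therefore
\[
\cD D=\sum_{e=\pm}N(\rho-\beta^e)\Big(\frac{e\,\bar u}{\sqrt N}+\frac{\mu p_e}N\Big)=-\bar u\Lambda\omega_{|k|}D+\mu\sum_{e=\pm}p_e(\rho-\beta^e).
\]
The atoms at which exactly one network fires occur at rate at most $N(|\rho|+\beta)$. By Lemma~\ref{transport}, the drift of the sum of the squared jumps of $D$ is at most
\[
2\kappa^3\sum_{e=\pm}(\rho-\beta^e)^2+\frac{2\mu^2}N(|\rho|+\beta)\le C(\rho^2+\beta^2+N^{-2}).
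\]
Adding $2D\,\cD D$ gives \eqref{dD}.

{\it Step 2.} Let $l\neq0$ be hidden, and put $x=\delta+\Gamma+\beta$. The process $\Gamma$ changes only at the atoms of population $l$, each time by at most $2/N$. By \eqref{rates}, $|\rho|\le Cx$, and the conditional probability that $I\ne I'$ is at most $Cx$. So the atoms at which only one network fires, or both fire with $I\ne I'$, occur at rate at most $CNx$.

The atoms at which both networks fire with $I=I'$ occur at rate at most $\kappa N$. At such an atom the two marks differ by at most $C(|\rho|+\beta)$, by Lemma~\ref{transport}. The new value of $|V^I-V'^I|$ is the value of $\delta$ after the jump, which is therefore at most $Cx$. Hence $\Gamma$ increases by at most $Cx/N$.

Altogether, the sum of the positive jumps of $\Gamma$ has drift at most $Cx$. A jump $y\in[0,2/N]$ increases $\Gamma^2$ by at most $2(\Gamma+1/N)y$. Thus $\cD\Gamma^2\le C(\Gamma+1/N)x$, which gives \eqref{dG}.

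{\it Step 3.} Let $|l|=L$. A spike of neuron $i$ occurs in both networks with the same mark. It leaves $\delta$ unchanged and sets $|V^i-V'^i|$ to $\delta$. So $\Gamma^2$ increases by at most $\delta^2/N$, at total rate at most $\kappa N$.
\end{proof}

We now introduce
\[
\Psi=\sum_{|k|<L}\omega_{|k|}(D^k)^2+\sum_{1\le|l|\le L}\omega_{|l|}(\Gamma^l)^2,\qquad
\Xi=\sum_{|k|<L}\omega_{|k|}^2(D^k)^2,\qquad
\Upsilon=\sum_{1\le|l|\le L}\omega_{|l|}(\delta^l)^2,
\]
and we put $\mathcal B=\fn\|\theta-\theta'\|^2+\kappa^LN^{-3/2}$.

\begin{proposition}\label{lyapunov}
One can choose $\Lambda$, depending only on $\kappa$ and $\nu$, so that for all $R>0$,
\[
\E\Psi_{1\wedge\zeta}+\E\int_0^{1\wedge\zeta}(\Psi_s+\Xi_s+\Upsilon_s)\,ds\le C\mathcal B .
\]
\end{proposition}

\begin{proof}
Integration by parts gives $Z^l_t=e^{\alpha_lt}S^l_t-\alpha_l\int_0^te^{\alpha_ls}S^l_s\,ds$. By the Cauchy--Schwarz inequality and the bound on the row sums, for all $t\le1$,
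\[
\int_0^t(\delta^l_s)^2ds\le C\int_0^t(S^l_s-S'^l_s)^2ds\le C\sum_{|k|<L}|w_{lk}|\int_0^t(D^k_s)^2ds.
\]
Recall that $w_{lk}\ne0$ implies $|l|\le|k|+1$. The bound on the column sums and \eqref{omega} then give
\begin{equation}\label{key}
\int_0^t\Upsilon_s\,ds\le C\sum_{|k|<L}\omega_{|k|+1}\int_0^t(D^k_s)^2ds\le C\int_0^t(\Xi_s+2\Psi_s)\,ds.
\end{equation}

Next we sum the bounds of Lemma~\ref{driftlemma} with the weights $\omega$. We use $\beta^k\le\Lambda|D^k|$, $\rho^0=\theta-\theta'$, \eqref{rates}, and $\sum_{|k|<L}\omega_{|k|}\le\kappa^L\sqrt N$. Before $\zeta$, this yields
\[
\cD\Psi\le-2\bar u\Lambda\,\Xi+C\Upsilon+C\Lambda^2\Psi+C\fn(\theta-\theta')^2+C\kappa^LN^{-3/2}.
\]
We integrate and apply \eqref{key}. For a constant $C'$ that does not depend on $\Lambda$,
\[
\E\Psi_{t\wedge\zeta}+(2\bar u\Lambda-C')\,\E\int_0^{t\wedge\zeta}\Xi_s\,ds\le C\mathcal B+C\Lambda^2\int_0^t\E\Psi_{s\wedge\zeta}\,ds.
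\]
Choose $\Lambda\geq1$ with $2\bar u\Lambda\ge C'+1$. Gr\"onwall's lemma bounds the terms in $\Psi$, and then the term in $\Xi$. The bound for $\Upsilon$ follows from \eqref{key}.
\end{proof}

\subsection{End of the proof of Theorem~\ref{upper}}\label{endupper}

We use two classical facts on marked point processes with bounded intensity (\cite{Jacod} and \cite[Chapter~VIII]{Bremaud}). First, if the intensity is a given predictable functional of the past of the process, then this functional determines the law. Second, suppose that the intensity is $h_{t-}(y)\lambda_t(dy)$, with $h$ bounded above and below by positive constants, and let $(T_n,y_n)$ be the points. Then
\[
\mathcal E=\prod_nh_{T_n-}(y_n)^{-1}\exp\Big(\int_0^1\!\!\int(h_t(y)-1)\lambda_t(dy)\,dt\Big)
\]
has mean one, and the intensity under $\tilde\PP=\mathcal E\cdot\PP$ is $\lambda_t(dy)$.

We apply this to the second network, with $y=(k,i,u)$ and $h$ given by \eqref{density}. Under $\PP$, the first network has the law of \eqref{model} with stimulus $\theta$. Under $\tilde\PP$, the second one has the law of \eqref{model} with stimulus $\theta'$. The two networks have the same recording. By the data processing inequality and the bound $h\log h-h+1\le(h-1)^2$,
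\[
H(Q^L_\theta|Q^L_{\theta'})\le H(\PP|\tilde\PP)=-\E\log\mathcal E\le\E\int_0^1\sum_{k,i}\int_\R\big(h_t(k,i,u)-1\big)^2\lambda'^{k,i}_t\,d\nu(u)\,dt.
\]
A hidden population contributes at most $\kappa N(\beta^k)^2=\kappa\Lambda^2\omega_{|k|}^2(D^k)^2\one_{\{t<\zeta\}}$ to the integrand. A population $l$ of layer $L$ contributes at most $\kappa\sum_i(\lambda^{l,i}-\lambda'^{l,i})^2$. This is always at most $\kappa^3N$. By \eqref{rates} and $N\le2\omega_L$, it is also at most $C\omega_L[(\delta^l)^2+(\Gamma^l)^2]$. Deeper populations contribute nothing. Proposition~\ref{lyapunov} gives
\[
H(Q^L_\theta|Q^L_{\theta'})\le C\mathcal B+\kappa^{L+3}N\,\PP(\zeta\le1).
\]
On $\{\zeta\le1\}$ we have $\Psi_\zeta\ge\omega_0R^2$, so $\PP(\zeta\le1)\le C\mathcal B/(\omega_0R^2)$. Letting $R\to\infty$ proves the theorem.\qed

\section{Proof of Theorem~\ref{lower}}

Section~\ref{samples} states the property that is passed from layer to layer. Section~\ref{gains} estimates the gains, Section~\ref{crossing} carries out the induction step, and Section~\ref{endlower} fixes the parameters.

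Throughout this section $\theta$ is regular, and constants may also depend on $\varepsilon$. We write $C_j$ for any quantity bounded by $\exp((j+2)^C)$. When working at level $j$, we write $O_p(x)$ for a random variable whose $L^p$ norm is at most $C_jx$.

\subsection{Noisy samples of the rates}\label{samples}

Put $K_j=K\log(j+2)$ and
\[
\Omega_s=\Big\{\sup_{t\le s}|Z^l_t|\le K_{|l|}\ \text{ for all $l$ with }1\le|l|\le L\Big\}\in\cF_s .
\]
These events decrease with $s$. By Lemma~\ref{apriori} and (v), $\PP(\Omega_1^c)\le C\sum_{j\ge1}(j+2)^{-cK}$. We fix $K\ge1$, depending only on $\kappa,\nu,\varepsilon$, so that this is at most $\varepsilon$.

Let $A_0,A_1,\ldots\ge1$ be numbers and $n_0\ge\kappa$ an integer, all to be chosen in Section~\ref{endlower}. \emph{Until then, no constant $C$ or $C_j$ depends on this choice.} Define
\begin{equation}\label{grids}
n_j=4\lceil A_j^2\rceil\,n_{j-1}^2,\qquad p_j=2\cdot3^j,
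\end{equation}
and suppose that $n_L\le N$. The \emph{level} of a population $k$ is $|k|\wedge L$. The \emph{cells} of level $j$ are the intervals $(t_a,t_{a+1}]$, where $t_a=a/n_j$ and $0\le a<n_j$.

Let $k$ have level $j$. Random variables $(Y^k_a)_{0\le a<n_j}$ form a \emph{sample of $r^k$ with constant $A$} if each $Y^k_a$ is $\cF_{t_{a+1}}$-measurable and, for all $a$ and all $q\in\cP$,
\begin{equation}\label{sample}
\|Y^k_a\|_{p_j}\le A,\qquad
\big\|\E_{t_a}Y^k_a-r^k_{t_a}\big\|_{p_j}\le\frac A{\sqrt{n_j}},\qquad
\big\|\E_{t_a}\big[Y^k_a(M^q_{t_{a+1}}-M^q_{t_a})\big]\big\|_{p_j}\le\frac A{n_j}.
\end{equation}
The third condition says that the error is almost uncorrelated with all the synaptic noises. It is what allows recurrent and feedback connections.

\begin{lemma}\label{start}
For $|k|\ge L$, the variables $Y^k_a=\frac{n_L}N(P^k_{t_{a+1}}-P^k_{t_a})$ form a sample of $r^k$ with constant $C_L$.
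\end{lemma}

\begin{proof}
Write
\[
Y^k_a=r^k_{t_a}+n_L\int_{t_a}^{t_{a+1}}(r^k_t-r^k_{t_a})\,dt+\frac{n_L}N(\tilde P^k_{t_{a+1}}-\tilde P^k_{t_a}),
\]
where $\tilde P^k=P^k-N\int_0^\cdot r^k_tdt$ is a martingale. It is orthogonal to every $M^q$, because $\nu$ is centered and different populations never fire together. By Lemma~\ref{apriori}, the middle term and the increment of $M^q$ are both $O_{2p_L}(n_L^{-1/2})$. This gives the last two bounds in \eqref{sample}. The first one follows from Lemma~\ref{apriori}(a).
\end{proof}

In Sections~\ref{gains} and~\ref{crossing} we fix $1\le j\le L$. We assume that every population of level $j'\ge j$ has a sample with constant $A_{j'}$. We put $p=p_j$ and $\Delta=1/n_{j-1}$. By \eqref{grids}, the grids are nested and
\begin{equation}\label{star}
A_{j'}\,n_{j'}^{-1/2}\le\Delta\qquad(j\le j'\le L).
\end{equation}
The numbers $A_{j'}$ will enter the estimates only through \eqref{star}.

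\subsection{Estimation of the gains}\label{gains}

Let $q$ have level $j'\ge j$, and let $s=b\Delta$ with $0\le b<n_{j-1}$. Put $\hat r^q_0=f_q(0)$. For $b\ge1$, let $\hat r^q_s$ be the average of the $n_{j'}\Delta$ variables $Y^q_a$ whose cells lie in $(s-\Delta,s]$. This variable is $\cF_s$-measurable, and
\begin{equation}\label{spot}
\hat r^q_s=r^q_s+O_p(\sqrt\Delta).
\end{equation}
Indeed, by \eqref{burk} and \eqref{star}, the average of the terms $Y^q_a-\E_{t_a}Y^q_a$ has norm at most $2pA_{j'}(n_{j'}\Delta)^{-1/2}\le2p\sqrt\Delta$. Each term $\E_{t_a}Y^q_a-r^q_{t_a}$ has norm at most $\Delta$. Finally $r^q_{t_a}-r^q_s=O_p(\sqrt\Delta)$ by Lemma~\ref{apriori}.

Now fix $l\in\cP_j$, and drop it from the notation. Let $\eta_t=\frac1N\sum_i\delta_{V^i_t}$ be the empirical measure of the $V^i_t$. Let $F_t(x)=f(e^{-\alpha t}x)$ and $\mathcal I=[-K_j,K_j]$. By \eqref{XZV},
\begin{equation}\label{rg}
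r_t=\int F_t(Z_t-v)\,d\eta_t(v),\qquad g_t=\int f'\big(e^{-\alpha t}(Z_t-v)\big)\,d\eta_t(v).
\end{equation}
On $\Omega_t$, the measure $\eta_t$ is carried by $\mathcal I$. By (iv), for $|x|\le2K_j$, both $F_t'(x)$ and $f'(e^{-\alpha t}x)$ are at least $1/\Theta_j$, where $\Theta_j=\kappa e^\kappa(j+2)^{2\kappa K}$. For $z\in\R$ and a probability measure $\eta$, set
\[
\cL_t(z,\eta)\phi=\int F_t(z-v)\big(\phi(z)-\phi(v)\big)\,d\eta(v).
\]

We define a filter, starting from the Dirac mass $\hat\eta_0$ at $0$. Given $\hat\eta_s$ at a time $s=b\Delta$, let $\hat Z_s$ be the point $z\in\mathcal I$ at which the strictly increasing function $z\mapsto\int F_s(z-v)\,d\hat\eta_s(v)$ is closest to $\hat r_s$. Then put
\[
\hat g_s=\int f'\big(e^{-\alpha s}(\hat Z_s-v)\big)\,d\hat\eta_s(v),\qquad
\hat\eta_{s+\Delta}(\phi)=\hat\eta_s(\phi)+\Delta\,\cL_s(\hat Z_s,\hat\eta_s)\phi .
\]
Since $\kappa\Delta\le1$, each $\hat\eta_s$ is a probability measure on $\mathcal I$.

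\begin{proposition}\label{gain}
The variable $\hat g_s$ is $\cF_s$-measurable and lies in $[1/\Theta_j,\kappa]$. Moreover $\one_{\Omega_s}(\hat g_s-g_s)=O_p(\sqrt\Delta)$.
\end{proposition}

\begin{proof}
Only the last claim needs a proof. Put $d_s=W_1(\hat\eta_s,\eta_s)$.

{\it Step 1.} Work on $\Omega_s$, and let $\Phi(z)=\int F_s(z-v)\,d\hat\eta_s(v)$. By \eqref{rg}, $|\Phi(Z_s)-r_s|\le\kappa d_s$. Since $Z_s\in\mathcal I$, the choice of $\hat Z_s$ gives $|\Phi(\hat Z_s)-\Phi(Z_s)|\le2|\hat r_s-\Phi(Z_s)|$. As $\Phi'\ge1/\Theta_j$ on $\mathcal I$ and $|f''|\le\kappa$, we obtain
\begin{equation}\label{invert}
|\hat Z_s-Z_s|\le2\Theta_j\big(|\hat r_s-r_s|+\kappa d_s\big),\qquad|\hat g_s-g_s|\le\kappa\big(|\hat Z_s-Z_s|+d_s\big).
\end{equation}

{\it Step 2.} Let $\phi$ be $1$-Lipschitz. At a spike of neuron $i$ at time $t$, the variable $V^i$ jumps to $Z_t$. Hence
\[
\eta_s(\phi)=\phi(0)+\int_0^s\cL_t(Z_t,\eta_t)\phi\,dt+\mathcal M_s(\phi)+\frac1N\int_{[0,s]}\big(\phi(Z_t)-\phi(Z_{t-})\big)\,dP_t,
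\]
where
\[
\mathcal M_s(\phi)=\frac1N\sum_i\int_{[0,s]}\big(\phi(Z_{t-})-\phi(V^i_{t-})\big)(dP^i_t-\lambda^i_t\,dt).
\]
A spike with mark $u$ moves $Z$ by at most $C(1+|u|)/\sqrt N$. By Lemma~\ref{apriori}(a), the supremum over $\phi$ of the integral against $dP_t$, divided by $N$, is $O_p(N^{-1/2})$. On $\Omega_s$ we have $\mathcal M_s(\phi)=\int_{\mathcal I}\phi'(x)\mathcal M_s(\one_{(x,\infty)})\,dx$, so
\[
\one_{\Omega_s}\sup_\phi|\mathcal M_s(\phi)|\le\int_{\mathcal I}|\mathcal M_s(\one_{(x,\infty)})|\,dx=O_p(N^{-1/2}).
\]
Here we used \eqref{burk}: each martingale $\mathcal M(\one_{(x,\infty)})$ has quadratic variation at most $P_1/N^2$. Note also that $N^{-1/2}\le\sqrt\Delta$.

{\it Step 3.} For $z,z'\in\mathcal I$ and probability measures $\eta,\eta'$ on $\mathcal I$,
\[
|\cL_t(z,\eta)\phi-\cL_{t'}(z',\eta')\phi|\le CK_j^2\big(|t-t'|+|z-z'|+W_1(\eta,\eta')\big).
\]
Let $s'<s$ be a multiple of $\Delta$, and let $t\in[s',s'+\Delta]$. By Lemma~\ref{apriori}, $Z_t-Z_{s'}=O_p(\sqrt\Delta)$. On $\Omega_s$ we also have $W_1(\eta_t,\eta_{s'})\le2K_j(P_{s'+\Delta}-P_{s'})/N$, and this bound is $O_p(\Delta)$.

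Subtract the equation of Step 2 from the recursion for $\hat\eta$, and take the supremum over $\phi$. Using \eqref{invert}, \eqref{spot} and $\Omega_s\subset\Omega_{s'}$, we get
\[
\|\one_{\Omega_s}d_s\|_p\le C_j\sqrt\Delta+CK_j^2\Theta_j\,\Delta\sum_{s'<s}\|\one_{\Omega_{s'}}d_{s'}\|_p .
\]
The discrete Gr\"onwall lemma gives $\|\one_{\Omega_s}d_s\|_p\le C_j\sqrt\Delta\exp(CK_j^2\Theta_j)$. Since $K_j^2\Theta_j$ grows polynomially in $j$, the exponential is again a constant $C_j$. We conclude with \eqref{invert} and \eqref{spot}.
\end{proof}

\subsection{Crossing one layer}\label{crossing}

Fix $l\in\cP_j$ and $s=b\Delta$. The interval $(s,s+\Delta]$ is the union of $m=n_j\Delta$ cells of level $j$. The integer $m$ is a multiple of $4$, and $m\ge1/\Delta$. We relabel these cells by $a=0,\dots,m-1$, so that now $t_a=s+a/n_j$. We write $\nabla_a$ for the increment of a process over cell $a$. Let $\sigma_a=-1$ for $a<m/2$ and $\sigma_a=1$ otherwise, and define
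\[
T^e=\frac4{m\sqrt\Delta}\sum_{a\equiv e\ (\mathrm{mod}\ 2)}\sigma_aY^l_a\quad(e=0,1),\qquad\Pi^l_s=3\,T^0T^1 .
\]
The two factors estimate the same increment of $r^l$ from disjoint sets of cells. For this reason the variance of the errors does not bias their product.

\begin{proposition}\label{product}
Let $v^l_s=\sum_kw_{lk}^2r^k_s$. For every $q\in\cP$,
\[
\Pi^l_s=O_{p/3}(1),\qquad\E_s\Pi^l_s=(g^l_s)^2v^l_s+O_{p/3}(\sqrt\Delta),\qquad\E_s\big[\Pi^l_s(M^q_{s+\Delta}-M^q_s)\big]=O_{p/3}(\Delta).
\]
\end{proposition}

\begin{proof}
Write $g=g^l_s$, $\bar S=\sum_kw_{lk}M^k$ and $\xi_a=Y^l_a-\E_{t_a}Y^l_a$.

{\it Step 1.} By \eqref{sample}, \eqref{star} and Lemma~\ref{apriori}(b),
\[
Y^l_a=r^l_s+g(\bar S_{t_a}-\bar S_s)+\xi_a+O_p(\Delta).
\]
The signs $\sigma_a$ of a given parity sum to zero, so $r^l_s$ disappears from $T^e$. Exchanging the order of summation gives
\[
\frac4m\sum_{a\equiv e}\sigma_a(\bar S_{t_a}-\bar S_s)=\sum_{a=0}^{m-1}\gamma^e_a\nabla_a\bar S,\qquad\gamma^e_a=\frac4m\sum_{a'>a,\ a'\equiv e}\sigma_{a'} .
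\]
Counting terms shows that $|\gamma^e_a-\gamma_a|\le4/m$, where $\gamma_a=2\min(a/m,1-a/m)$. Define the martingale differences
\[
x^e_a=\frac1{\sqrt\Delta}\Big(g\gamma_a\nabla_a\bar S+\frac4m\sigma_a\xi_a\one_{\{a\equiv e\}}\Big)\quad(e=0,1),\qquad x^2_a=\frac1{\sqrt\Delta}\nabla_aM^q,
\]
and let $\Sigma^e=\sum_ax^e_a$ for $e=0,1,2$. By Lemma~\ref{apriori}(a), $\nabla_a\bar S$ and $\nabla_aM^q$ are $O_p(n_j^{-1/2})$. By \eqref{star}, $A_j\le\sqrt{m\Delta}$. Together with \eqref{burk}, these facts give
\begin{equation}\label{Tsigma}
x^e_a=O_p(m^{-1/2})\quad(e=0,1,2),\qquad T^e=\Sigma^e+O_p(\sqrt\Delta)\quad(e=0,1).
\end{equation}

{\it Step 2.} The martingales $M^k$ are orthogonal, with $\langle M^k\rangle_t=\int_0^tr^k_{t'}dt'$. By Lemma~\ref{apriori}(b),
\[
\frac1\Delta\E_{t_a}\big[\nabla_aM^k\,\nabla_aM^{k'}\big]=\one_{\{k=k'\}}\frac{r^k_s+O_p(\sqrt\Delta)}m .
\]
By the third condition in \eqref{sample}, and \eqref{star},
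\[
\Big\|\frac1{m\Delta}\E_{t_a}[\xi_a\nabla_aM^k]\Big\|_p\le\frac{A_j}{m\Delta n_j}\le\frac1{m\sqrt{n_j}}\le\frac{\sqrt\Delta}m .
\]
The product $x^0_ax^1_a$ contains no term in $\xi_a^2$. Consequently, for $e=0,1$,
\[
\E_{t_a}[x^0_ax^1_a]=\frac{g^2\gamma_a^2v^l_s+O_p(\sqrt\Delta)}m,\qquad
\E_{t_a}[x^e_ax^2_a]=\frac{g\gamma_aw_{lq}r^q_s+O_p(\sqrt\Delta)}m .
\]
The leading terms are bounded and $\cF_s$-measurable, and $\frac1m\sum_a\gamma_a^2=\frac13+O(1/m)$. Lemma~\ref{martingales} then gives
\[
\Sigma^e=O_p(1),\qquad\E_s[\Sigma^0\Sigma^1]=\tfrac13g^2v^l_s+O_{p/2}(\sqrt\Delta),\qquad\E_s[\Sigma^0\Sigma^1\Sigma^2]=O_{p/3}(\sqrt\Delta).
\]
By \eqref{Tsigma} and H\"older's inequality, the same estimates hold with $T^0,T^1$ in place of $\Sigma^0,\Sigma^1$. It remains to note that $M^q_{s+\Delta}-M^q_s=\sqrt\Delta\,\Sigma^2$.
\end{proof}

Let $k\in\cP_{j-1}$ and $s=b\Delta$. On $\Omega_s$ we define
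\begin{equation}\label{recursion}
Y^k_b=\sum_{l\in\cP_j}c_{kl}\Big(\frac{\Pi^l_s}{(\hat g^l_s)^2}-\sum_{|q|\ge j}w_{lq}^2\,\hat r^q_s\Big).
\end{equation}
Outside $\Omega_s$ we set $Y^k_b=r^k_s$. This second case serves only in the analysis; the estimator will not use it.

\begin{proposition}\label{step}
The variables $(Y^k_b)_{0\le b<n_{j-1}}$ form a sample of $r^k$ with constant $C_j$.
\end{proposition}

\begin{proof}
Recall that $p_{j-1}=p/3$. The event $\Omega_s$ and the variables $\hat g^l_s,\hat r^q_s,r^k_s$ are $\cF_s$-measurable, and $\hat g^l_s\ge1/\Theta_j$. So the first and third bounds in \eqref{sample} follow from Proposition~\ref{product} and \eqref{spot}.

For the second bound, recall that $l$ receives input only from layers $j-1$ and above. Therefore
\begin{multline*}
\frac{\E_s\Pi^l_s}{(\hat g^l_s)^2}-\sum_{|q|\ge j}w_{lq}^2\hat r^q_s-\sum_{k'\in\cP_{j-1}}w_{lk'}^2r^{k'}_s\\
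=\frac{\E_s\Pi^l_s-(g^l_s)^2v^l_s}{(\hat g^l_s)^2}+\frac{(g^l_s)^2-(\hat g^l_s)^2}{(\hat g^l_s)^2}\,v^l_s-\sum_{|q|\ge j}w_{lq}^2(\hat r^q_s-r^q_s).
\end{multline*}
After multiplication by $\one_{\Omega_s}$, the three terms are $O_{p/3}(\sqrt\Delta)$, by Proposition~\ref{product}, Proposition~\ref{gain} and \eqref{spot} respectively. Multiply by $c_{kl}$, sum over $l$, and use (v). This gives $\E_sY^k_b=r^k_s+O_{p/3}(\sqrt\Delta)$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{lower}}\label{endlower}

There is an exponent $C_*$, depending only on $\kappa,\nu,\varepsilon$, such that the constants in Lemma~\ref{start} and Proposition~\ref{step} are at most $\exp((L+2)^{C_*})$ and $\exp((j+2)^{C_*})$ respectively. We choose
\[
A_j=\exp\big((j+3)^{C_*}\big),\qquad B_*=\prod_{j\ge1}\big(4\lceil A_j^2\rceil\big)^{2^{-j}}<\infty,\qquad n_0=\big\lfloor N^{2^{-L}}/B_*\big\rfloor .
\]
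If $n_0<\kappa$, then $N^{2^{-L}}\le(\kappa+1)B_*$, and $\hat\theta=0$ satisfies the theorem. Otherwise \eqref{grids} gives $n_L\le(n_0B_*)^{2^L}\le N$, as required. By downward induction, every population of level $j$ has a sample with constant $A_j$. In particular we obtain a sample $(Y^0_a)$ of $r^0=\theta$.

Let $\tilde\theta$ be equal to $Y^0_a$ on the cell $I_a=(a/n_0,(a+1)/n_0]$. Write $\xi_a=Y^0_a-\E_{a/n_0}Y^0_a$. These variables are orthogonal, so
\[
\Big\|\sum_a\xi_a\int_{I_a}\varphi\Big\|_2^2\le A_0^2\sum_a\Big(\int_{I_a}\varphi\Big)^2\le\frac{A_0^2}{n_0}\|\varphi\|^2 .
\]
For $t\in I_a$, \eqref{sample} and the regularity of $\theta$ give $\|\tilde\theta(t)-\xi_a-\theta(t)\|_2\le(A_0+\kappa)n_0^{-1/2}$. Hence
\[
\Big\|\int_0^1\varphi\,(\tilde\theta-\theta)\,dt\Big\|_2\le(2A_0+\kappa)\,n_0^{-1/2}\|\varphi\| .
\]

Finally, let $\hat\theta$ be obtained by the same construction, but using formula \eqref{recursion} whether or not $\Omega_s$ occurs. This estimator involves only the recorded counts and the parameters of the network. By induction on the layers, $\hat\theta=\tilde\theta$ on $\Omega_1$. Since $n_0\ge N^{2^{-L}}/(2B_*)$, the theorem follows.\qed

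\section{Proof of Corollary~\ref{cutoff}}

We use the inequalities of Pinsker, $d_{TV}\le\sqrt{H/2}$, of Bretagnolle--Huber, $d_{TV}\le1-\frac12e^{-H}$, and of Fano (see \cite[Chapter~2]{Tsybakov}). Note that $\fn=\exp(2^{\log_2\log N-L})-1$.

(a) Let $L'=\min(L,\lceil2\log_2\log N\rceil)$. The recording at depth $L$ is a function of the recording at depth $L'$. Moreover $\kappa^{L'}N^{-3/2}\to0$ and $N^{2^{-L'}}-1\le\fn+o(1)$. Theorem~\ref{upper} at depth $L'$ gives
\begin{equation}\label{asymp}
H(Q^L_\theta|Q^L_{\theta'})\le C\fn\|\theta-\theta'\|^2+o(1),
\end{equation}
uniformly in the stimuli. The claims follow.

(b) Necessity follows from (a), applied along subsequences. For sufficiency, take $\varphi=\theta-\theta'$, and decide for $\theta$ when $\int_0^1\varphi\,(\hat\theta-\frac{\theta+\theta'}2)\,dt>0$. By Theorem~\ref{lower}, both error probabilities are at most $\varepsilon+4C_\varepsilon/(\fn\|\varphi\|^2)$. Since $\varepsilon$ is arbitrary, $d_{TV}\to1$.

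(c) Here $\fn\to\infty$, so $\frac12\log\fn\sim2^{-L-1}\log N$. Let $\bar Q$ be the average of the laws $Q^L_{\theta'}$ over a regular grid of $\lceil\sqrt\fn\rceil+1$ constants $\theta'$ spanning $[1/\kappa,\kappa]$. For a constant $\theta$, compare with the nearest grid point and use \eqref{asymp}. This gives $H(Q^L_\theta|\bar Q)\le\frac12\log\fn+C$. The mutual information is at most the mean of this quantity, which proves the upper bound.

Conversely, let $\theta$ be uniform on $\lceil\sqrt\fn/R\rceil$ points of $[1/\kappa,\kappa]$ with spacing $R/\sqrt\fn$, where $R^2=4C_\varepsilon/\varepsilon$. By Theorem~\ref{lower}, rounding $\int_0^1\hat\theta\,dt$ to the nearest point recovers $\theta$ with probability at least $1-2\varepsilon$. By Fano's inequality, the mutual information is at least $(1-2\varepsilon)\log(\sqrt\fn/R)-\log2$. Let $N\to\infty$ and then $\varepsilon\to0$.\qed

\section{Technical lemmas}

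The first lemma shows that changing a firing rate by $h$ has a quadratic transport cost of order $h^2$. It is the only place where the full strength of (iii) is needed.

\begin{lemma}\label{transport}
Assume (iii). For $a>0$, the image of the Lebesgue measure on $(0,p_ea)$ under $z\mapsto e\,\psi_e(z/a)$ is the restriction of $a\nu$ to the half-line of sign $e$. Moreover $\psi_e(z/a)=0$ for $z\ge p_ea$. For $a,b\ge1/\kappa$,
\[
\sup_{z>0}|\psi_e(z/a)-\psi_e(z/b)|\le\kappa^2|a-b|,\qquad\int_0^\infty|\psi_e(z/a)-\psi_e(z/b)|^2dz\le\kappa^3(a-b)^2 .
\]
\end{lemma}

\begin{proof}
The function $G_e$ is right-continuous. So for $u\ge0$ we have $\psi_e(z/a)>u$ if and only if $z<aG_e(u)$. This proves the first two claims.

Let $a\le b$. By (iii), $G_e\big(\psi_e(z/b)+\kappa\log(b/a)\big)\le z/a$. Hence
\[
0\le\psi_e(z/b)-\psi_e(z/a)\le\kappa\log(b/a),
\]
where the upper bound comes from applying (iii) at $u=\psi_e(z/a)$, which gives $G_e\big(\psi_e(z/a)+\kappa\log(b/a)\big)\le z/b$. The difference vanishes for $z\ge b$. We conclude with $\log(b/a)\le(b-a)/\sqrt{ab}$.
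\end{proof}

We use Burkholder's inequality \cite{Burkholder} in the following form. For $p\ge2$ and a martingale $\mathcal M$ starting from $0$,
\begin{equation}\label{burk}
\|\mathcal M_t\|_p\le p\,\big\|[\mathcal M]_t\big\|_{p/2}^{1/2}.
\end{equation}
In particular $\|\sum_ax_a\|_p\le p\,(\sum_a\|x_a\|_p^2)^{1/2}$ for martingale differences $x_a$.

The next lemma collects a priori estimates on \eqref{model}. Their polynomial dependence on $p$ is what keeps the decoder uniform in the depth.

\begin{lemma}\label{apriori}
Assume (i)--(iv), and let $\theta$ be regular. Let $p\ge2$ and $I=[s,s+\Delta]\subset[0,1]$, with $\Delta\ge1/N$.
\begin{itemize}
\item[(a)] The sum of $1+|u|$ over the spikes of a population in $I$, where $u$ is the mark, has $L^p$ norm at most $CpN\Delta$. If $\Phi$ is one of $M^k,S^l,Z^l$, then $\|\sup_{t\in I}|\Phi_t-\Phi_s|\,\|_p\le Cp\sqrt\Delta$. Moreover $\PP(\sup_{t\le1}|Z^l_t|>x)\le Ce^{-cx}$.
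\item[(b)] For $t\in I$, $l\ne0$ and $k\in\cP$,
\[
\Big\|r^l_t-r^l_s-g^l_s\sum_qw_{lq}(M^q_t-M^q_s)\Big\|_p\le Cp^2\Delta,\qquad\|r^k_t-r^k_s\|_p\le Cp^2\sqrt\Delta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $c_0=1/(2\kappa)$. By (iii), $\nu(|u|>x)\le e^{-x/\kappa}$. So for $0\le y\le c_0$,
\[
\int\big(e^{y(1+|u|)}-1\big)d\nu(u)\le Cy,\qquad\int\big(e^{\pm yu}-1\big)d\nu(u)\le Cy^2 .
\]
The sum in the statement is dominated by a compound Poisson variable $W$ with $\kappa N\Delta$ terms on average. The first bound gives $\E e^{c_0W/(N\Delta)}\le C$, and hence the first claim.

Let $y=c_0/\sqrt\Delta\le c_0\sqrt N$. By the second bound, $\exp(\pm y(M^k_t-M^k_s)-Cy^2(t-s))$ is a supermartingale on $I$. Thus $\PP(\sup_I|M^k_t-M^k_s|>x\sqrt\Delta)\le Ce^{-c_0x}$, which gives the claim for $M^k$. The claim for $S^l$ follows from Minkowski's inequality and (ii), and that for $Z^l$ from an integration by parts. Finally, the bound $\|\sup_{t\le1}|Z^l_t|\,\|_p\le Cp$ for all $p\ge2$ implies the exponential tail.

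(b) Let $Z^*=\sup_{t\le1}|Z^l_t|$, so that $|X^{l,i}|\le2Z^*$ by \eqref{XZV}. Let $\chi=\sup_I|S^l_t-S^l_s|+2\kappa Z^*\Delta$. By (a), $\|\chi\|_{2p}\le Cp\sqrt\Delta$. Consider
\[
\big|f_l(X^{l,i}_t)-f_l(X^{l,i}_s)-f_l'(X^{l,i}_s)(S^l_t-S^l_s)\big| .
\]
If neuron $i$ does not fire in $(s,t]$, Taylor's formula bounds this by $C(\chi^2+Z^*\Delta)$. Otherwise it is at most $\kappa(1+\chi)\le C(1+\chi^2)$. Its average over $i$ is therefore at most
\[
C\big(\chi^2+Z^*\Delta+(P^l_t-P^l_s)/N\big),
\]
which has $L^p$ norm at most $Cp^2\Delta$. By (a), the part of $S^l_t-S^l_s$ that involves $\mu$ has norm at most $Cp\Delta$. This proves the first bound. The second follows from it and (a) when $k\ne0$, and from the regularity of $\theta$ when $k=0$.
\end{proof}

The last lemma says that martingales with small increments and nearly constant covariances have small mixed third moments.

\begin{lemma}\label{martingales}
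Let $p\ge6$, $B\ge1$ and $m\ge1/\Delta$. For $e=0,1,2$, let $(x^e_a)_{0\le a<m}$ be martingale differences for a filtration $(\mathcal G_a)$, with $x^e_a$ measurable for $\mathcal G_{a+1}$ and $\|x^e_a\|_p\le Bm^{-1/2}$. Suppose that for $e\ne e'$ there are bounded $\mathcal G_0$-measurable variables $y^{ee'}_a$ such that
\[
\big\|\E[x^e_ax^{e'}_a|\mathcal G_a]-y^{ee'}_a\big\|_{p/2}\le B\sqrt\Delta/m .
\]
Then the sums $\Sigma^e=\sum_ax^e_a$ satisfy $\|\Sigma^e\|_p\le pB$ and
\[
\Big\|\E[\Sigma^0\Sigma^1|\mathcal G_0]-\sum_ay^{01}_a\Big\|_{p/2}\le B\sqrt\Delta,\qquad\big\|\E[\Sigma^0\Sigma^1\Sigma^2|\mathcal G_0]\big\|_{p/3}\le4pB^3\sqrt\Delta .
\]
\end{lemma}

\begin{proof}
By \eqref{burk}, all the partial sums $\Sigma^e_a=\sum_{a'<a}x^e_{a'}$ have $L^p$ norm at most $pB$. The bound on the product of two sums follows from $\E[\Sigma^0\Sigma^1|\mathcal G_0]=\sum_a\E[x^0_ax^1_a|\mathcal G_0]$.

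Given $\mathcal G_a$, the increment of $\Sigma^0_a\Sigma^1_a\Sigma^2_a$ from $a$ to $a+1$ has mean
\[
\sum_{(e,e',e'')}\Sigma^e_a\,\E[x^{e'}_ax^{e''}_a|\mathcal G_a]+\E[x^0_ax^1_ax^2_a|\mathcal G_a],
\]
where the sum runs over the three cyclic permutations of $(0,1,2)$. We have $\E[\Sigma^e_ay^{e'e''}_a|\mathcal G_0]=0$. So, given $\mathcal G_0$, the mean of this increment has $L^{p/3}$ norm at most $3pB^2\sqrt\Delta/m+B^3m^{-3/2}$. Sum over $a$ and use $m^{-1/2}\le\sqrt\Delta$.
\end{proof}

\end{document}
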